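# A Short Route from Upper Previsions to Relative Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fröhlich, Derr and Williamson showed that every coherent upper prevision on a finite set is induced by the relative frequencies of a single sequence. How much work does it take to write such a sequence down? We show that one rule is enough: let a target distribution drift slowly, and always append an outcome whose current frequency does not exceed its target. The rule is verified by a single estimate, made at the last occurrence of each outcome. The same argument realizes every non-empty closed connected subset of the simplex as a set of cluster points, so it covers credal sets and closed curves at once.

## 1 Introduction

> *And since our procedure only chooses candidates, no $s$ is ever oversampled either.*
> — Angel, Holroyd, Martin and Propp (2010)

The relative frequencies of a sequence may fail to converge, but they always have cluster points. Fröhlich, Derr and Williamson (2023), henceforth FDW, build a frequentist theory of imprecise probability on this fact. Their main theorem says that, on a finite space, every coherent upper prevision arises from the cluster points of some sequence.

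Their proof steers the frequencies around a curve by appending long blocks of outcomes, and then controls the errors caused by rounding the composition and the number of these blocks. We give a proof with no blocks and no rounding. It establishes both their main theorem (FDW, Theorem 3.1) and the curve theorem behind it (FDW, Theorem 3.3), the latter without the rectifiability assumption.

We use none of their lemmas. Beyond elementary topology, the only outside fact needed for these two theorems is the finite-dimensional Hahn–Banach theorem, which turns an upper prevision into a set of probabilities. Our contribution is the proof. Section 4 discusses the history of the statements and the ideas we borrow.

### 1.1 Sequences – The Frequentist Side

Let $\mathbb N=\{1,2,\dots\}$ and $\Omega=[k]=\{1,\dots,k\}$. Write $\Delta^k\subset\mathbb R^k$ for the set of probability vectors and $\|\cdot\|$ for the maximum norm. A sequence $x\colon\mathbb N\to[k]$ has *relative frequencies* $r^x(n)\in\Delta^k$, given by

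$$r^x_i(n):=\tfrac1n\,\bigl|\{t\le n : x_t=i\}\bigr|.$$

We drop the superscript when $x$ is clear. For a sequence $q$ in $\Delta^k$, let $\operatorname{CP}(q)$ be its set of *cluster points*, that is, of limits of subsequences. This set is closed. Two sequences whose difference tends to zero have the same cluster points.

### 1.2 Upper Previsions – The Subjectivist Side

A *gamble* is a vector $X\in\mathbb R^k$. A functional $\overline R\colon\mathbb R^k\to\mathbb R$ is a *coherent upper prevision* if it is subadditive, positively homogeneous, and satisfies $\overline R(X)\le\max_i X(i)$. Its *credal set* is the closed convex set

$$K:=\{p\in\Delta^k : p\cdot X\le\overline R(X)\text{ for all }X\}.$$

The envelope theorem (Walley, 1991, Theorem 3.3.3) states that $K$ is non-empty and

$$\overline R(X)=\max_{p\in K}\,p\cdot X\qquad\text{for all }X. \tag{1}$$

Appendix A.1 recalls the short proof.

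We identify $p\in\Delta^k$ with the linear prevision $X\mapsto p\cdot X$. The weak\* topology used by FDW is then the usual topology of $\Delta^k$, since the evaluations $p\mapsto p\cdot X$ are exactly the linear combinations of the coordinates. Their empirical prevision $X\mapsto\frac1n\sum_{t\le n}X(x_t)$ is the point $r^x(n)$.

## 2 Following a Slow Target

### 2.1 The Argument — Informally

Suppose we never append an outcome that is above its target. Just after an outcome is appended, its frequency exceeds the target by at most one occurrence. Until it is appended again, its frequency can only fall. So if the target moves slowly, no outcome is ever far above it. But frequencies and targets both sum to one, so no outcome is far below it either.

### 2.2 The Argument — Formally

**Definition 2.1.** A sequence $q\colon\mathbb N\to\Delta^k$ is *slow* if, for every $\varepsilon\in(0,1)$,

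$$\delta_\varepsilon(n):=\max_{\varepsilon n\le m\le n}\|q(m)-q(n)\|\longrightarrow0\qquad(n\to\infty).$$

**Lemma 2.2.** *Let $q$ be slow. Define $x$ recursively by $x_1:=1$ and*

$$x_{n+1}:=\min\{i\in[k] : r_i(n)\le q_i(n)\}. \tag{2}$$

*Then $r(n)-q(n)\to0$. In particular, $\operatorname{CP}(r)=\operatorname{CP}(q)$.*

*Proof.* The set in (2) is non-empty because $r(n)$ and $q(n)$ both sum to one.

Fix $i$, $\varepsilon\in(0,1)$ and $n$. Suppose that $i$ occurs more than $\varepsilon n+1$ times among $x_1,\dots,x_n$, and let $x_{m+1}$ be the last of these occurrences. Then $\varepsilon n<m<n$. In particular $m\ge1$, so $x_{m+1}$ was chosen by (2), and

$$n\,r_i(n)=m\,r_i(m)+1\;\le\; m\,q_i(m)+1\;\le\; n\bigl(q_i(n)+\delta_\varepsilon(n)\bigr)+1. \tag{3}$$

If instead $i$ occurs at most $\varepsilon n+1$ times, then $r_i(n)\le\varepsilon+1/n$. In both cases

$$r_i(n)-q_i(n)\le\max\{\varepsilon,\delta_\varepsilon(n)\}+1/n.$$

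Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\limsup_n\,(r_i(n)-q_i(n))\le0$ for every $i$. These $k$ differences sum to zero, so each of them tends to zero. ∎

## 3 From Credal Set to Sequence

We can now prove the main theorem of FDW. We obtain it in a sharper form, in which the cluster points are exactly the credal set.

**Theorem 3.1.** *Let $\overline R$ be a coherent upper prevision on $\Omega=[k]$, with credal set $K$. There is a sequence $x\colon\mathbb N\to\Omega$ with $\operatorname{CP}(r^x)=K$. Consequently,*

$$\overline R(X)=\sup\{p\cdot X : p\in\operatorname{CP}(r^x)\}\qquad\text{for every gamble }X.$$

Convexity of $K$ matters only because it implies connectedness.

**Theorem 3.2.** *For every non-empty closed connected set $C\subseteq\Delta^k$ there is a sequence $x\colon\mathbb N\to[k]$ with $\operatorname{CP}(r^x)=C$.*

*Proof.* By Lemma 2.2, it suffices to find a slow $q$ with $\operatorname{CP}(q)=C$.

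For any $\eta>0$, any two points of $C$ are joined by a finite chain of points of $C$ with steps shorter than $\eta$. Indeed, the points reachable in this way from a given point form a non-empty open and closed subset of $C$.

Let $a_1,a_2,\dots$ list a countable dense subset of $C$, with each element appearing infinitely often. For $s=1,2,\dots$ in turn, walk from $a_s$ to $a_{s+1}$ along a chain with steps shorter than $1/s$. This gives a sequence $p(0),p(1),\dots$ in $C$ whose steps tend to zero and whose set of cluster points is $C$. Put

$$q(n):=p(\lfloor\log_2n\rfloor).$$

This repeats each term of $p$ finitely often, so $\operatorname{CP}(q)=C$. If $\varepsilon n\le m\le n$, then $q(m)$ and $q(n)$ are at most $1+\log_2(1/\varepsilon)$ steps of $p$ apart, and these steps all have index greater than $\log_2(\varepsilon n)-1$. Since the steps tend to zero, $q$ is slow. ∎

*Proof of Theorem 3.1.* The set $K$ is non-empty, closed and convex, hence connected. Apply Theorem 3.2 to $K$ and use (1). ∎

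A closed curve is compact and connected, so Theorem 3.2 also contains Theorem 3.3 of FDW. For curves the chains can be skipped, and the whole construction becomes one formula.

**Corollary 3.3.** *Let $c\colon\mathbb R\to\Delta^k$ be continuous and $1$-periodic. The sequence defined by*

$$x_1:=1,\qquad x_{n+1}:=\min\bigl\{i : r_i(n)\le c_i\bigl(\sqrt{\log n}\,\bigr)\bigr\}$$

*satisfies $\operatorname{CP}(r^x)=c([0,1])$.*

*Proof.* For $n\ge2$ and $\varepsilon n\le m\le n$ we have

$$0\le\sqrt{\log n}-\sqrt{\log m}\le\frac{\log(1/\varepsilon)}{\sqrt{\log n}}.$$

As $c$ is uniformly continuous, $q(n):=c(\sqrt{\log n})$ is slow. The numbers $\sqrt{\log n}$ tend to infinity in steps that tend to zero, so modulo $1$ they cluster at every point. Hence $\operatorname{CP}(q)=c([0,1])$, and Lemma 2.2 applies. ∎

FDW pass from curves to previsions through boundaries of convex sets (their Corollary 3.4). We do not need that step, but Appendix A.3 shows how it follows from Theorem 3.2.

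## 4 Related Work

For upper probabilities, realization theorems go back to Walley and Fine (1982, Theorem 4.2) and Papamarcou and Fine (1991, Theorem 2.2). The latter also obtain invariance under selection rules, which neither FDW's theorem nor ours addresses.

The statement of Theorem 3.2 is classical outside imprecise probability. See Volkmann (1958) for digit frequencies, Sigmund (1974) for dynamical systems with specification, and Winkler (1997) for sequences in compact metric spaces. Walking through a connected set along ever finer chains is a standard device of that literature. These three attributions, and the one to Fröhlich and Williamson (2024) below, are from memory. No proof above relies on them.

The earlier proofs known to us are of two kinds. The first kind concatenates blocks. FDW (Appendix C) approximate the curve by polygons, extend each direction of travel to the boundary of the simplex, round that direction, round the number of repetitions, and bound each resulting error. They then use polyhedral approximation and extreme points to reach previsions. A leaner construction from finite words appears in Leonetti (2026, Lemma 2.2), for compact convex sets of measures on any compact metric space. Even a lean block proof has three tasks:

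- approximate each target by a finite word;
- choose repetition numbers that make both the past and the next word negligible;
- control the frequencies partway through a block.

Rule (2) removes the first two tasks. Estimate (3) treats all times alike, which removes the third.

The second kind works in two layers. One first chooses distributions $\pi_1,\pi_2,\dots$ whose running averages have the desired cluster points, and then converts these distributions into outcomes. The conversion can be done by independent sampling and a strong law of large numbers, as in the data models of Fröhlich and Williamson (2024). It can also be done by the theorem of Tijdeman (1973, 1980), rediscovered by Angel et al. (2010), which gives a sequence whose counts stay within $1$ of $\pi_1+\dots+\pi_n$. Either way, one needs an estimate for the running averages and then a separate theorem for the conversion. Estimate (3) does the work of both layers.

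Choosing only outcomes that are not over-represented is an old idea from apportionment. It is the "candidate" condition in the algorithm of Tijdeman and of Angel et al., who combine it with an earliest-deadline rule. We borrow the condition, drop the deadlines, and compare the counts directly with $n\,q(n)$. The coordinates of this vector may decrease with $n$, so it need not be a sum of distributions at all, and no averaging layer has to be built. We have not found this use of the condition in earlier work.

## 5 Conclusion

On a finite space, the frequentist representation of coherent upper previsions rests on two elementary facts. A closed connected set of probability vectors can be traversed slowly, and relative frequencies can follow any slow target. The rule that achieves this needs only the current counts and the current target. Finiteness of $\Omega$ is essential to the last line of the proof of Lemma 2.2, where $k$ upper bounds are turned into lower bounds. We make no claim about infinite spaces.

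## A Supplementary Proofs

The arguments below are standard. Only A.1 is used for Theorem 3.1.

### A.1 The Envelope Formula

Fix a gamble $X$. Since $\overline R$ is sublinear, the Hahn–Banach theorem gives $p\in\mathbb R^k$ with $p\cdot X=\overline R(X)$ and $p\cdot Y\le\overline R(Y)$ for all $Y$. In particular $p\cdot Y\le\max_iY(i)$. Taking $Y$ to be minus the $i$th unit vector gives $p_i\ge0$. Taking $Y=\pm(1,\dots,1)$ gives $\sum_ip_i=1$. Hence $p\in K$, which proves that $K$ is non-empty and that (1) holds. ∎

### A.2 The Hypotheses of Theorem 3.2 Are Necessary

For any $x$, the set $\operatorname{CP}(r^x)$ is non-empty and compact. Suppose it were the union of two non-empty compact sets at distance $3\eta>0$. The sequence $r(n)$ comes within $\eta$ of each set infinitely often, and $\|r(n+1)-r(n)\|\le1/(n+1)$. It is therefore infinitely often at distance at least $\eta$ from both. By compactness it has a cluster point in neither set, a contradiction. So $\operatorname{CP}(r^x)$ is connected, as FDW also observe. ∎

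### A.3 Boundaries of Convex Sets

Corollary 3.4 of FDW asserts that $\partial D$ has the form $\operatorname{CP}(r^x)$ for every non-empty convex $D\subseteq\Delta^k$. By Theorem 3.2 and A.2, this holds exactly when $\partial D$ is non-empty and connected. That depends on the space in which the boundary is taken.

In $\mathbb R^k$, the set $D$ has empty interior. So $\partial D=\overline D$ is non-empty and convex, and the assertion holds for every $k$.

In the affine hull of $\Delta^k$, the assertion holds for every $k\ge3$. If $D$ has empty interior there, then again $\partial D=\overline D$. Otherwise $\partial D$ is the boundary of the convex body $\overline D$. Radial projection from an interior point maps it homeomorphically onto a sphere of dimension $k-2\ge1$, which is connected.

Under this second reading, the restriction $k\ge3$ cannot be removed. For $k=2$ the boundary of a non-degenerate interval consists of two points, and for $k=1$ the boundary is empty. Theorem 3.1 is unaffected and holds for all $k$.
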